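\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\cone}{cone}

\title{Arbitrary Losses for Density Ratio Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Density ratios are commonly estimated by minimizing a classification loss, and the loss decides in which sense the estimate is accurate. \citet{zellinger} determined the strictly proper composite binary losses whose excess risk equals a prescribed Bregman divergence for all pairs of distributions.

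We determine all losses whose excess risk is at least the prescribed divergence, for any number $K+1$ of distributions. The loss may be an arbitrary function of the label, the observation and the entire model. No smoothness is assumed, and the bound is required only when the model class contains the true ratio. We show that every such loss is the standard one plus a Bregman loss with a location-dependent generator, up to terms that cancel in the risk or affect only impossible predictions. This holds for every model class that interpolates any $\max\{4,K+2\}$ points, and for two distributions also for logistic regression with three or more covariates. The number $\max\{4,K+2\}$ is optimal for every $K$. As a consequence, we characterize the consistent losses for which a small excess risk implies a small error.
\end{abstract}

\section{Introduction}

Let $Q=P_0,P_1,\dots,P_K$ be probability measures on a space $\X$ with $P_y\ll Q$. Density ratio estimation asks for the function $\beta:=(\mathrm dP_y/\mathrm dQ)_{y=1}^K$, given a sample from each measure. The case $K=1$ provides importance weights under covariate shift \citep{shimodaira} and estimators of divergences \citep{nguyen}. Larger $K$ occurs in multiple importance sampling \citep{yu}.

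Many estimators are instances of Algorithm~1. Their error is usually measured by a Bregman divergence with a convex generator $\phi$,
\begin{equation}\label{eq:bregman}
B_\phi(\beta,\widehat\beta):=\E_{x\sim Q}\big[d_\phi(\beta(x),\widehat\beta(x))\big],
\qquad d_\phi(r,s):=\phi(r)-\phi(s)-\ip{\phi'(s)}{r-s}.
\end{equation}

\begin{center}
\fbox{\begin{minipage}{0.93\linewidth}
\textbf{Algorithm 1:} Density ratio estimation by risk minimization\\[2pt]
\textbf{Setup:} A class $\F$ of models $f$ with ratio functions $\beta_f$, and a loss $\ell(y,x,f)$.\\
\textbf{Input:} Observations $(x_{y,i})_{i=1}^{n_y}$ from $P_y$ for $y=0,\dots,K$.\\
\textbf{Step 1:} Find a minimizer $\widehat f\in\F$ of $\sum_{y=0}^K\frac1{n_y}\sum_{i=1}^{n_y}\ell(y,x_{y,i},f)$.\\
\textbf{Step 2:} Return $\widehat\beta:=\beta_{\widehat f}$.
\end{minipage}}
\end{center}

\citet[Theorem~1]{zellinger} starts from $\phi$ and asks for the loss. For $K=1$ and a given link, he shows that, up to additive constants, exactly one strictly proper composite loss $\ell(y,f(x))$ has excess risk $\frac12B_\phi$ for all $P_1\ll Q$.

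However, this does not identify all losses that lead to a small error. An error guarantee needs only an inequality between divergence and excess risk, and one may want it only for ratios in the model class. Moreover, Algorithm~1 does not require the loss to depend on the model through the value $f(x)$. It could use derivatives of $f$, a norm, a normalizing constant or the location of a zero. In density estimation, this freedom gives new methods such as score matching \citep{hyvarinen}. We show that for density ratios it gives nothing beyond Bregman losses, provided the model class exceeds a small size, which we determine exactly. Our contributions are:
\begin{itemize}
\item Characterization (Section~\ref{sec:char}): For every $K$ and $\phi$, we find all functions $\ell(y,x,f)$ whose excess risk bounds $B_\phi$ on well-specified problems. Zellinger's theorem follows from the case of equality. The case $\phi=0$ describes all Fisher consistent losses.
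\item Small error (Section~\ref{sec:char}): We give a necessary and sufficient condition under which a small excess risk of a consistent loss implies a small $B_\phi$, with any modulus.
\item Sharpness (Section~\ref{sec:sharp}): The characterization holds if the models interpolate any $\max\{4,K+2\}$ points. For every $K$ it fails with one point fewer. For $K=1$, it holds for cubic polynomials on an interval and fails for quadratic ones.
\end{itemize}

\section{Related Work}

\citet{sugiyama} unified many density ratio estimators by means of the losses in the following example; see \citet{nguyen} for the dual form and \citet{yu} for general $K$.

\begin{example}\label{ex:standard}
The \emph{standard loss} of a generator $\phi$ is $\ell_\phi(y,\beta_f(x))$, where
\[
\ell_\phi(0,s):=\ip{\phi'(s)}{s}-\phi(s),\qquad \ell_\phi(y,s):=-\phi'_y(s)\quad(1\le y\le K).
\]
For $K=1$, the generator $(r-1)^2/2$ gives least-squares importance fitting, $r\log r-r$ gives Kullback--Leibler estimation, and $r\log r-(1+r)\log(1+r)$ gives logistic regression.
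\end{example}

Building on \citet{savage} and \citet{reid}, \citet{menon} showed that the excess risk of a strictly proper composite binary loss is a divergence of the form of Eq.~\ref{eq:bregman}. \citet{nock} and \citet{yu} extended this to several distributions. \citet{moustakides} derive the smooth binary losses that are minimized by a given transform of the ratio, and \citet{zellinger} proved the uniqueness result described above. In all of these works, the loss is a function of the label and the predicted value from the outset.

A second line of work studies consistent losses in general. \citet{frongillo} describe them abstractly by subgradients of convex functions of the distribution. \citet{fissler} prove, under smoothness conditions, that consistent scores for vectors of quantiles or expectiles are separable. \citet{dimitriadis} reduce the consistency of a regression loss of the predicted value to consistency at each covariate value. They assume that the class of distributions is closed under conditioning on the covariates. This fails in our setting, because conditioning changes the class proportions, whereas every $P_y$ must have mass one. In particular, $Q=\delta_x$ forces $\beta(x)=\one$, so a loss cannot be tested one point at a time. Section~\ref{sec:sharp} shows that this obstruction can produce additional losses.

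Finally, for a single density there are many proper scoring rules that depend on derivatives \citep{hyvarinen,parry}. Corollary~\ref{cor:smooth} shows that derivatives give no additional losses for density ratios.

\section{Notation and Problem}\label{sec:notation}

Let $K\ge1$, and let $J\subseteq[0,\infty)^K$ be a convex set with $\one=(1,\dots,1)$ in its interior. A \emph{generator} is a convex function $\phi:J\to\R$ together with a choice of a subgradient $\phi'(s)$ at every $s\in J$. It need not be differentiable or strictly convex.

A \emph{model class} is a set $\F$ with a function $\beta_f:\X\to J$ for each $f\in\F$. A \emph{loss} is any function $\ell:\{0,\dots,K\}\times\X\times\F\to\R$, and its risk is
\[
\Risk(f):=\frac1{K+1}\sum_{y=0}^K\E_{x\sim P_y}[\ell(y,x,f)].
\]
Other fixed class proportions can be absorbed into $\ell$. We call $\F$ \emph{$n$-rich} if one of the following holds.
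\begin{enumerate}
\item[(a)] $|\X|\ge n$, and every map from $n$ points of $\X$ to $J$ is the restriction of some $\beta_f$.
\item[(b)] $\F=V^K$ and $\beta_f=g\circ f$, where $g:\R^K\to J$ is onto, $V$ is a vector space of real functions on $\X$ with $\dim V\ge n$, and the evaluations at any $K+1$ distinct points are linearly independent on $V$.
\end{enumerate}

\begin{assumption}\label{ass}
The class $\F$ is $N$-rich, where $N:=\max\{4,K+2\}$.
\end{assumption}

On a subset of $\R^d$ with interior points, and with a link onto $J$, this covers Gaussian reproducing kernel Hilbert spaces, polynomials of degree at most $N-1$ and ReLU networks with $N$ hidden units. For $K=1$, the last condition in (b) holds whenever $V$ contains the constants and separates points. So affine functions are covered if $K=1$ and $d\ge3$.

A \emph{test problem} is a pair $(Q,f^*)$ of a finitely supported probability measure and a model with $\E_Q[\beta_{f^*}]=\one$. It defines $\beta:=\beta_{f^*}$ and the probability measures $P_y:=\beta_yQ$. A loss is \emph{consistent} if $\Risk(f)\ge\Risk(f^*)$ for all test problems and all $f\in\F$. Finite supports make the hypotheses below weak and avoid integrability conditions. Other measures are treated in Remark~\ref{rem:general} and Corollary~\ref{cor:smooth}.

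Some predictions can never be correct, for instance those of a model with $\beta_f>1$ everywhere. We call a point $x$ \emph{active} for $f$ if $Q(\{x\})>0$ for some test problem $(Q,f)$. We call $f$ \emph{regular} if $\one$ lies in the relative interior of the convex hull of $\beta_f(\X)$. Every point is active for a regular model (Lemma~\ref{lem:active}). For $K=1$, regularity means that $\beta_f$ takes values on both sides of $1$ or is identically $1$.

The standard loss satisfies
\begin{equation}\label{eq:standard}
\ell_\phi(0,s)+\sum_{y=1}^Kr_y\,\ell_\phi(y,s)=d_\phi(r,s)-\phi(r),\qquad r,s\in J,
\end{equation}
so its excess risk $\Risk(f)-\Risk(f^*)$ equals $B_\phi(\beta,\beta_f)/(K+1)$. We ask:
\begin{center}
\emph{Which losses, of any form, have an excess risk of at least $B_\phi(\beta,\beta_f)/(K+1)$?}
\end{center}

\section{Characterization of Arbitrary Losses}\label{sec:char}

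For $\psi:J\to\R$ write $\psi^*(\xi):=\sup_{r\in J}(\ip{\xi}{r}-\psi(r))$. The following theorem is proved in Subsections~\ref{sub:key} and~\ref{sub:main}.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold and let $\phi$ be a generator. A loss $\ell$ satisfies
\begin{equation}\label{eq:bound}
\Risk(f)-\Risk(f^*)\ge\frac{B_\phi(\beta,\beta_f)}{K+1}\quad\text{for all test problems $(Q,f^*)$ and all $f\in\F$}
\end{equation}
if and only if
\begin{equation}\label{eq:form}
\ell(y,x,f)=\ell_\phi(y,\beta_f(x))+\Lambda_y(f)+
\begin{cases}
\psi_x^*(\xi(x,f))+p(x,f)&\text{if }y=0,\\
-\xi_y(x,f)&\text{if }y\ge1,
\end{cases}
\end{equation}
for some convex functions $\psi_x:J\to\R$, vectors $\xi(x,f)\in\R^K$, numbers $p(x,f)\ge0$ and numbers $\Lambda_y(f)$ with $\sum_{y=0}^K\Lambda_y(f)=0$, such that
\begin{equation}\label{eq:tangent}
p(x,f)=0\quad\text{and}\quad\xi(x,f)\in\partial\psi_x(\beta_f(x))\qquad\text{whenever $x$ is active for $f$.}
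\end{equation}
Equality holds throughout Eq.~\ref{eq:bound} if and only if $\ell(y,x,f)=\ell_\phi(y,\beta_f(x))+\Lambda_y(f)+\gamma_y(x)$ for some functions $\gamma_y$ and $\Lambda_y$ with $\sum_y\Lambda_y=0$.
\end{theorem}

For a regular model, Eq.~\ref{eq:form} says that
\[
\ell(y,x,f)=\ell_{\phi+\psi_x}(y,\beta_f(x))+\Lambda_y(f),
\]
with the subgradient $\phi'(\beta_f(x))+\xi(x,f)$. The terms $\Lambda_y$ cancel in the risk and in Step~1 of Algorithm~1. Apart from them, and from the choice of a subgradient where there are several, the loss sees the model only through $\beta_f(x)$. At inactive points the loss is merely bounded from below. Nothing more can be true there, since increasing the loss at such a point preserves Eq.~\ref{eq:bound}.

\begin{remark}[on Novelty]
The main content of Theorem~\ref{thm:main} is the necessity of Eq.~\ref{eq:form}. Dependence on the predicted value and properness at each point, which earlier characterizations assume, are conclusions here. The key step is Lemma~\ref{lem:key}: the negative Bayes risk of every consistent loss is an $f$-divergence with a location-dependent generator. Sufficiency is the Fenchel--Young inequality, as in \citet{nguyen}, and the case of equality has a short direct proof.
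\end{remark}

\begin{remark}
To recover \citet[Theorem~1]{zellinger}, let $K=1$, $\beta_f=g\circ f$ and $\ell(y,x,f)=\ell(y,f(x))$, with our label $0$ in place of his label $-1$. Put $k_y:=\ell(y,\cdot)-\ell_\phi(y,g(\cdot))$. The case of equality gives $k_y(f(x))-k_y(f(x'))=\gamma_y(x)-\gamma_y(x')$. Since $f(x)$ and $f(x')$ can be chosen independently, $k_y$ is constant. His formula simplifies to exactly this, with $k_0=c_1$ and $k_1=c_1+c_2$ in his notation.
\end{remark}

\begin{remark}\label{rem:general}
The conclusion extends beyond test problems. For a loss as in Eqs.~\ref{eq:form} and~\ref{eq:tangent}, put
\begin{equation}\label{eq:e}
e(x,f,r):=\psi_x(r)+\psi_x^*(\xi(x,f))-\ip{\xi(x,f)}{r}+p(x,f)\ \ge0.
\end{equation}
If $x$ is active for $f$, this is $d_{\psi_x}(r,\beta_f(x))$ with the subgradient $\xi(x,f)$. For any distributions whose ratio $\beta$ takes values in $J$, and any $f,h\in\F$ with integrable losses, we show in Subsection~\ref{sub:main} that
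\begin{equation}\label{eq:excess}
\Risk(f)-\Risk(h)=\frac{\E_Q[\rho_f-\rho_h]}{K+1},\qquad \rho_f(x):=d_\phi(\beta(x),\beta_f(x))+e(x,f,\beta(x)).
\end{equation}
If $\beta=\beta_h$, then $\rho_h=0$ almost surely by Lemma~\ref{lem:active}. So Eq.~\ref{eq:bound} holds for every $Q$ for which its terms are defined. If $\beta$ is not in the model class, Eq.~\ref{eq:excess} shows that the risk still ranks the regular models by a Bregman divergence.
\end{remark}

For losses involving derivatives, it is natural to require Eq.~\ref{eq:bound} only for smooth densities. This does not enlarge the family.

\begin{corollary}\label{cor:smooth}
Let Assumption~\ref{ass} hold in form (b), with $\X=[0,1]^d$, $V\subseteq C(\X)$, $J$ open and $g$ a homeomorphism. Let $\phi$ be differentiable. Suppose that $\ell(y,x,f)$ is continuous in $x$ for fixed $f$, and continuous in $f$ on finite-dimensional subspaces for fixed $x$. If the inequality in Eq.~\ref{eq:bound} holds whenever $Q$ has a smooth positive density and $\E_Q[\beta_{f^*}]=\one$, then $\ell$ satisfies Eqs.~\ref{eq:form} and~\ref{eq:tangent}.
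\end{corollary}

Theorem~\ref{thm:main} also settles the question of error bounds that are not linear in the excess risk. Write $\psi'(s;v)$ for the one-sided directional derivative.

\begin{corollary}\label{cor:small}
Let Assumption~\ref{ass} hold, let $J$ be open and let $\phi$ be differentiable. Let $\ell$ be consistent, and let $\psi_x$ be the functions that Theorem~\ref{thm:main} provides for the generator $0$. The following are equivalent.
\begin{enumerate}
\item[(i)] For every $\epsilon>0$ there is $\eta>0$ such that, for all test problems and all regular $f$, the inequality $\Risk(f)-\Risk(f^*)<\eta$ implies $B_\phi(\beta,\beta_f)<\epsilon$.
\item[(ii)] For every $\epsilon>0$ there is $M\ge0$ such that, for all $x\in\X$ and $r,s\in J$,
\[
d_\phi(r,s)\le\epsilon(1+\|r\|_1)+M\big(\psi_x(r)-\psi_x(s)-\psi_x'(s;r-s)\big).
\]
\end{enumerate}
\end{corollary}

Both corollaries are proved in Subsection~\ref{sub:cor}.

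\begin{example}
\citet{zellinger} proposes polynomial weights to emphasize large ratios. Let $J=(0,\infty)$, $\phi''(c)=c^k$ and $\psi''(c)=c^{k'}$ with $k,k'\ge0$. Then $\ell_\psi$ satisfies (i) exactly when $k'\ge k$. Indeed, $d_\phi(r,s)$ is the integral of $|r-c|c^k$ between $r$ and $s$. For $\epsilon\le1$, the range $c<\epsilon$ contributes at most $\epsilon(1+r)$. If $k'\ge k$, the rest contributes at most $\epsilon^{k-k'}d_\psi(r,s)$. If $k'<k$, then (ii) fails for $r=1$ and $s\to\infty$.
\end{example}

\section{Loss Functions Outside the Bregman Family}\label{sec:sharp}

The number $N$ in Assumption~\ref{ass} cannot be lowered; see Subsection~\ref{sub:sharp} for the proof.

\begin{theorem}\label{thm:sharp}
Let $K\ge1$ and $J=(0,\infty)^K$. There is a model class, $(N-1)$-rich in both senses (a) and (b), on which for every generator $\phi$ some loss satisfies Eq.~\ref{eq:bound} but has no representation by Eqs.~\ref{eq:form} and~\ref{eq:tangent}.
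\end{theorem}

For $K=1$, the class is a familiar one. Let $\X=[0,1]$ and $\beta_f=e^f$, where $f$ is a polynomial of degree at most two, as for a ratio of two truncated Gaussians. Such an $f$ has at most one root in $(0,1)$ with positive derivative. Call it $\tau_f$, and put $\tau_f:=1$ if there is none. Define
\begin{equation}\label{eq:ks}
\ell(0,x,f):=-\ell(1,x,f):=\begin{cases}1&\text{if }x>\tau_f,\\0&\text{otherwise.}\end{cases}
\end{equation}
This loss is consistent. Its Bayes risk is $-\frac12\max_s(P_1-Q)((s,1])$, a multiple of the one-sided Kolmogorov--Smirnov distance, which is not a sum of contributions from single points. Adding Eq.~\ref{eq:ks} to a standard loss therefore preserves the error bound and leaves the Bregman family. By Theorem~\ref{thm:main}, no such loss exists for cubic polynomials.

\section{Conclusion and Future Work}

On sufficiently rich model classes, the only essential freedom in a consistent loss for density ratio estimation is a convex generator at each point. The excess risk bounds a prescribed Bregman divergence on regular models when these generators exceed the prescribed one by convex functions, and Theorem~\ref{thm:main} shows that no other loss achieves Eq.~\ref{eq:bound}. The richness required is exactly $\max\{4,K+2\}$.

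For $K\ge2$, Assumption~\ref{ass} excludes affine models on domains with three collinear points, and we do not know the answer for them. Losses that couple several observations, as in contrastive learning \citep{ryu}, are outside Algorithm~1 and remain to be classified. Our results concern the population risk and do not address sample complexity.

\appendix

\section{Auxiliaries}

\subsection{Two Facts from Convex Geometry}

The first fact is a form of Carath\'eodory's theorem.

\begin{lemma}\label{lem:cara}
Let $t_1,\dots,t_n$ lie in a vector space of dimension $k$. Every nonnegative solution $q$ of $\sum_iq_it_i=0$ is a finite sum of nonnegative solutions with at most $k+1$ nonzero entries.
\end{lemma}
\begin{proof}
The nonnegative solutions form a pointed polyhedral cone, which is generated by its extreme rays. If $q$ has at least $k+2$ nonzero entries, the signed solutions supported in $\supp q$ form a space of dimension at least two. Then $q$ does not lie on an extreme ray.
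\end{proof}

\begin{lemma}\label{lem:active}
Every point is active for a regular model. If $Q$ is any probability measure with $\E_Q[\beta_f]=\one$, then $Q$-almost every point is active for $f$.
\end{lemma}
\begin{proof}
Suppose that $\one$ is in the relative interior of the convex hull of $\beta_f(A)$, and let $x\in A$. The segment from $\beta_f(x)$ to $\one$ can be prolonged within this hull. So $\one$ is a finite convex combination of values of $\beta_f$ with positive weight on $x$, and $x$ is active. Taking $A=\X$ gives the first claim.

For the second, choose $A$ of full measure such that the affine hull of $\beta_f(A)$ has the least dimension. If $\one$ were not in the relative interior above, some linear functional would be nonnegative and not identically zero on $\beta_f(A)-\one$. It has mean zero, so it vanishes almost surely. This would lower the dimension.
\end{proof}

\subsection{Free Sets}

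Under Assumption~\ref{ass}, fix one of the cases (a) and (b). Call a finite subset of $\X$ \emph{free} if it has at most $N$ points in case (a), and if its evaluations are linearly independent in case (b). Call $w$ \emph{fresh} for $Z\subseteq\X$ if $w\notin Z$ and $S\cup\{w\}$ is free for every free $S\subseteq Z$. The proof of Theorem~\ref{thm:main} uses the assumption only through two properties.
\begin{enumerate}
\item[(F1)] Sets of at most $K+1$ points are free, and so are subsets of free sets. Every map from a free set to $J$ is the restriction of some $\beta_f$.
\item[(F2)] Every set $Z$ with $|Z|\le N$ has a fresh point, unless $Z$ is a free set of exactly $N$ points.
\end{enumerate}
Property (F1) is immediate, as is (F2) in case (a). In case (b), the evaluations at $Z$ span a space of dimension less than $N\le\dim V$. Some evaluation lies outside this space, and the corresponding point is fresh. By (F2), every free set with fewer than $N$ points extends to one with $N$ points.

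\subsection{Representation of the Bayes Risk}\label{sub:config}

Put $T:=J-\one$ and $C:=\{(q,qt):q\ge0,\ t\in T\}$, a convex cone. A \emph{configuration} is a finitely supported map $\mu:\X\to C$, written $\mu(x)=(q_x,m_x)$. Its \emph{moment} is $m(\mu):=\sum_xm_x\in\R^K$, and it is \emph{balanced} if $m(\mu)=0$. An \emph{atom} is a configuration whose support is one point. The atoms of $\mu$ are its restrictions to the points of its support. Since $0$ is interior to $T$, there are atoms with any given moment at any given point.

A model $f$ \emph{fits} $\mu$ if $m_x=q_x(\beta_f(x)-\one)$ for all $x$. Let $\M$ be the set of balanced configurations that some model fits. By (F1), it contains every balanced configuration with free support. For a loss $\ell$, put
\[
a_f(x):=-(\ell(y,x,f))_{y=1}^K,\qquad c_f(x):=-\sum_{y=0}^K\ell(y,x,f),\qquad
S_f(\mu):=\sum_x\big(q_xc_f(x)+\ip{a_f(x)}{m_x}\big).
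\]
Conversely, every choice of $a_f$ and $c_f$ determines a loss.

A balanced configuration with $\sum_xq_x=1$ and a model $f^*$ fitting it are the same thing as a test problem. Here $Q(\{x\})=q_x$ and $P_y(\{x\})=q_x+m_{x,y}$, so that $S_f(\mu)=-(K+1)\Risk(f)$. Let $G(\mu):=\sup_{h\in\F}S_h(\mu)$. By scaling, $\ell$ is consistent if and only if
\begin{equation}\label{eq:G}
G(\mu)=S_f(\mu)\qquad\text{whenever $\mu$ is balanced and $f$ fits $\mu$.}
\end{equation}
The function $G$ is convex and positively homogeneous. For a consistent loss it is finite on $\M$.

\section{Proofs of Novel Results}

\subsection{Key Lemma on the Bayes Risk}\label{sub:key}

Throughout this subsection, Assumption~\ref{ass} holds and $\ell$ is consistent. We show that $G(\mu)$ is a sum over the atoms of $\mu$, by treating configurations with two, three and four atoms in turn.

The tool is the following exchange identity. It rests on the classical fact that a selection of subgradients determines a convex function up to a constant \citep[Section~24]{rockafellar}, which also underlies revenue equivalence in auctions \citep{myerson}.

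\begin{lemma}\label{lem:exchange}
Let $\mu_0,\mu_1$ have moment $v$, let $\nu,\nu'$ have moment $-v$, and put $\mu_\tau:=(1-\tau)\mu_0+\tau\mu_1$. Suppose that for every $\tau\in[0,1]$ one model $f_\tau$ fits all of $\mu_\tau,\nu,\nu'$. Then
\begin{equation}\label{eq:exchange}
G(\mu_1+\nu)-G(\mu_0+\nu)=G(\mu_1+\nu')-G(\mu_0+\nu').
\end{equation}
The hypothesis holds if $\supp\mu_0\cup\supp\mu_1$, $\supp\nu$ and $\supp\nu'$ are pairwise disjoint and their union is free.
\end{lemma}
\begin{proof}
Put $\sigma(\tau):=S_{f_\tau}(\mu_1)-S_{f_\tau}(\mu_0)$. For all $\tau,\tau'\in[0,1]$, Eq.~\ref{eq:G} gives
\[
G(\mu_{\tau'}+\nu)\ge S_{f_\tau}(\mu_{\tau'}+\nu)=G(\mu_\tau+\nu)+(\tau'-\tau)\sigma(\tau).
\]
Applying this to consecutive multiples of $1/n$, in both orders, yields
\[
\frac1n\sum_{i=0}^{n-1}\sigma(i/n)\le G(\mu_1+\nu)-G(\mu_0+\nu)\le\frac1n\sum_{i=1}^{n}\sigma(i/n).
\]
The same bounds hold with $\nu'$. They differ by $(\sigma(1)-\sigma(0))/n$, which tends to zero. The last claim follows from (F1).
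\end{proof}

For a function $U$ on atoms, let $U(\mu)$ denote the sum of $U$ over the atoms of $\mu$.

\begin{lemma}\label{lem:two}
There is a positively homogeneous function $U$ on atoms such that $G(\mu)=U(\mu)$ for all balanced $\mu$ with at most two atoms.
\end{lemma}
\begin{proof}
For atoms of moment zero put $U:=G$. One model fits any two of them at distinct points, so Eq.~\ref{eq:G} gives the claim for their sum.

Fix $v\ne0$. Let $\alpha,\alpha'$ be atoms of moment $v$ at points $x,x'$, which may coincide. Choose an atom $\omega$ of moment $-v$ at a point $w$ that is fresh for $\{x,x'\}$, and put
\[
\Delta(\alpha,\alpha'):=G(\alpha+\omega)-G(\alpha'+\omega).
\]
Another choice $\omega'$ at $w'$ gives the same value. If $w\ne w'$ and $\{x,x',w,w'\}$ is free, this is Lemma~\ref{lem:exchange}. Otherwise, (F2) provides a fresh point for this set, and Lemma~\ref{lem:exchange} compares both $\omega$ and $\omega'$ with an atom at that point.

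For three atoms of moment $v$, one $\omega$ at a point fresh for their locations serves for all three pairs. Hence $\Delta(\alpha,\alpha')+\Delta(\alpha',\alpha'')=\Delta(\alpha,\alpha'')$. Fixing one atom $\alpha_0$ of moment $v$ and setting $U(\alpha):=\Delta(\alpha,\alpha_0)$, we get $\Delta(\alpha,\alpha')=U(\alpha)-U(\alpha')$.

Now let $\omega$ be any atom of moment $-v$, at a point $w$. Put $U(\omega):=G(\alpha+\omega)-U(\alpha)$, where $\alpha$ has moment $v$ and lies at some $x\ne w$. This does not depend on $\alpha$. Indeed, given another choice $\alpha'$ at $x'\neq w$, take $\alpha''$ at a point $x''$ fresh for $\{x,x',w\}$. Then $w$ is fresh for $\{x,x''\}$ and for $\{x',x''\}$, so $\alpha$ and $\alpha'$ both give the same value as $\alpha''$.

Do this for one $v$ on each line through the origin, and extend $U$ by positive homogeneity.
\end{proof}

For any $U$ as in Lemma~\ref{lem:two}, put $D:=G-U$ on $\M$. If one model fits both $\mu$ and $\nu$, then their atoms at a common point are proportional, so $U(\mu+\nu)=U(\mu)+U(\nu)$. This has two consequences.
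\begin{enumerate}
\item[(D1)] $D(\mu+\nu)=D(\mu)+D(\nu)$ if $\mu,\nu$ are balanced and one model fits both.
\item[(D2)] Lemma~\ref{lem:exchange} holds with $D$ in place of $G$.
\end{enumerate}
Let $\alpha_1,\alpha_2$ be two of the atoms of a balanced configuration $\alpha_1+\alpha_2+\nu$. We write $\bar\alpha$ for an atom at the location of $\alpha_1$ with moment $m(\alpha_1+\alpha_2)$. Suppose that the support of $\alpha_1+\alpha_2+\nu$ is free and that $\omega$ is an atom of moment $m(\nu)$ at a point fresh for it. Since $D(\bar\alpha+\omega)=0$, (D2) with $\mu_0=\alpha_1+\alpha_2$ and $\mu_1=\bar\alpha$ gives
\begin{equation}\label{eq:merge}
D(\alpha_1+\alpha_2+\nu)=D(\bar\alpha+\nu)+D(\alpha_1+\alpha_2+\omega).
\end{equation}
The next two lemmas are needed only for $K\ge2$. In that case all sets of three points are free.

\begin{lemma}\label{lem:three}
Let $K\ge2$. There is a function $\kappa:\R^K\times\R^K\to\R$ such that $D(\mu)=\kappa(u,v)$ for every configuration $\mu$ consisting of three atoms with moments $u,v,-u-v$. It is positively homogeneous, it is symmetric in $u,v,-u-v$, and it vanishes if $u,v$ are linearly dependent.
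\end{lemma}
\begin{proof}
Let $\mu=\alpha_1+\alpha_2+\alpha_3$, with atoms at $x_1,x_2,x_3$. Let $\omega$ be an atom of moment $m(\alpha_3)$ at any $w\notin\{x_1,x_2\}$. If $w$ is fresh for $\{x_1,x_2,x_3\}$, Eq.~\ref{eq:merge} gives $D(\mu)=D(\alpha_1+\alpha_2+\omega)$. Otherwise $\{x_1,x_2,x_3,w\}$ has a fresh point by (F2), and comparing both sides with an atom there gives the same equality.

So $D$ is unchanged when one atom is replaced by any atom of the same moment away from the other two. As $|\X|\ge4$, such replacements connect any two ordered triples of distinct locations. Hence $D(\mu)$ depends only on the moments. Symmetry and homogeneity follow. If $u,v$ are dependent, Lemma~\ref{lem:cara} splits $\mu$ into balanced configurations with at most two atoms, all fitted by any model that fits $\mu$. Then $D(\mu)=0$ by (D1).
\end{proof}

\begin{lemma}\label{lem:four}
Let $K\ge2$ and $m_1+m_2+m_3+m_4=0$. Then $\kappa(m_1,m_2)+\kappa(m_3,m_4)$ is invariant under permutations of the $m_i$. Moreover, $\kappa(-u,-v)=-\kappa(u,v)$ for all $u,v$.
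\end{lemma}
\begin{proof}
Call the quadruple \emph{exceptional} if it is a permutation of $(u,v,-u,-v)$ with $u,v$ linearly independent. Take atoms $\alpha_i$ with moments $m_i$ at the points of a free set $\{x_1,x_2,x_3,x_4\}$. For a quadruple that is not exceptional, we prove
\begin{equation}\label{eq:four}
D(\alpha_1+\alpha_2+\alpha_3+\alpha_4)=\kappa(m_1,m_2)+\kappa(m_3,m_4),
\end{equation}
which implies the invariance. If $K\ge3$, then $N\ge5$, a fresh point exists, and Eq.~\ref{eq:four} is Eq.~\ref{eq:merge}.

Let $K=2$, where there may be no fresh point. Suppose first that $m_3,m_4$ are dependent or that $-m_2\notin\cone(m_3,m_4)$. Then there is a relation
\[
b_2m_2+b_3m_3+b_4m_4=0\qquad\text{with }b_2\ge0\text{ and }\min\{b_3,b_4\}=-1.
\]
In the dependent case take $b_2=0$. Otherwise expand $-m_2$ in the basis $m_3,m_4$ and rescale. Exchanging the indices $3$ and $4$ if necessary, assume $b_4=-1$. Put
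\[
\nu:=\alpha_3+\alpha_4,\qquad\nu':=b_2\alpha_2+(1+b_3)\alpha_3,
\]
and let $\omega$ be an atom at $x_4$ of moment $m_3+m_4$. All three have the same moment. Let $\mu_0:=\alpha_1+\alpha_2$ and $\mu_1:=\bar\alpha$. At $x_2$, each $\mu_\tau$ is a nonnegative multiple of $\alpha_2$. By (F1), one model therefore fits $\mu_\tau,\nu,\nu'$. Since $\nu'$ vanishes at $x_4$, there is also one that fits $\mu_\tau,\nu',\omega$. Using (D2) twice,
\[
D(\mu_0+\nu)-D(\mu_1+\nu)=D(\mu_0+\omega)-D(\mu_1+\omega)=\kappa(m_1,m_2).
\]
As $D(\mu_1+\nu)=\kappa(m_3,m_4)$, this is Eq.~\ref{eq:four}.

Eq.~\ref{eq:four} is unchanged by exchanging the indices within a pair or by exchanging the two pairs. So it holds unless both pairs are linearly independent and $\cone(m_3,m_4)=-\cone(m_1,m_2)$. In that case, up to order, $m_3=-sm_1$ and $m_4=-s'm_2$. The zero sum forces $s=s'=1$, so the quadruple is exceptional. This proves Eq.~\ref{eq:four}.

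Now let $K\geq 2$ be arbitrary and let $u,v$ be independent. The quadruples $(v,v,u-v,-u-v)$ and $(2v,-v,u-v,-u)$ are not exceptional. Their invariance and Lemma~\ref{lem:three} give
\[
\kappa(2v,u-v)=\kappa(v,u-v)+\kappa(u,v),\qquad
\kappa(v,u-v)=\kappa(2v,u-v)+\kappa(-u,-v).
\]
Adding yields $\kappa(u,v)+\kappa(-u,-v)=0$, which is trivial for dependent $u,v$. Consequently all three pairings of an exceptional quadruple give the value zero, and the invariance holds for it too.
\end{proof}

\begin{lemma}\label{lem:key}
There are convex functions $\psi_x:J\to\R$ such that
\begin{equation}\label{eq:separable}
G(\mu)=\sum_{x\in\supp\mu}q_x\,\psi_x(\one+m_x/q_x)\qquad\text{for all }\mu\in\M.
\end{equation}
\end{lemma}
\begin{proof}
We first choose $U$ so that $D$ vanishes on balanced configurations with at most $K+1$ atoms. For $K=1$, this is Lemma~\ref{lem:two}. Let $K\ge2$. Lemma~\ref{lem:four}, applied to $(u,v,w,-u-v-w)$, gives
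\begin{equation}\label{eq:cocycle}
\kappa(u,v)+\kappa(u+v,w)=\kappa(v,w)+\kappa(u,v+w).
\end{equation}
We use the standard construction of an extension from a factor set \citep{maclane}. Equip $\R^K\times\R$ with the usual scalar multiplication and the addition
\[
(u,s)\oplus(v,s'):=(u+v,\ s+s'+\kappa(u,v)).
\]
This addition is commutative by symmetry and associative by Eq.~\ref{eq:cocycle}. Because $\kappa$ vanishes on dependent pairs, $(0,0)$ is neutral, $(-u,-s)$ is inverse to $(u,s)$, and the distributive law for sums of scalars holds. The other distributive law holds because $\kappa$ is positively homogeneous and odd.

We thus have a real vector space, and its projection onto $\R^K$ is linear. Choose a linear right inverse $u\mapsto(u,-\theta(u))$. Then $\theta(su)=s\theta(u)$ for all $s\in\R$, and
\[
\kappa(u,v)=\theta(u)+\theta(v)+\theta(-u-v).
\]
Replace $U(\alpha)$ by $U(\alpha)+\theta(m(\alpha))$ for every atom $\alpha$. Lemma~\ref{lem:two} remains valid, and hence so do (D1), (D2) and Eq.~\ref{eq:merge}. The new $D$ also vanishes on configurations with three atoms. A set of at most $K+1<N$ points is free and has a fresh point. So Eq.~\ref{eq:merge} and induction on the number of atoms show that $D$ vanishes up to $K+1$ atoms.

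For every $K$, Lemma~\ref{lem:cara} and (D1) now give $D=0$ on $\M$. Define $\psi_x(\one+t)$ as the value of $U$ on the atom $(1,t)$ at $x$. Then Eq.~\ref{eq:separable} holds.

It remains to prove convexity. Take a free set of $K+2$ points that contains $x$. At its other $K+1$ points, fix atoms whose moments positively span $\R^K$. Given $t_0,t_1\in T$, choose nonnegative combinations $\nu_0,\nu_1$ of these atoms with moments $-t_0,-t_1$. Let $t_\tau$ and $\nu_\tau$ be the linear interpolations, and let $\alpha_\tau$ be the atom $(1,t_\tau)$ at $x$. Then
\[
\psi_x(\one+t_\tau)=G(\alpha_\tau+\nu_\tau)-U(\nu_\tau).
\]
The first term is convex in $\tau$, and the second is affine in $\tau$ by homogeneity.
\end{proof}

\subsection{Main Characterization of Losses}\label{sub:main}

\begin{proof}[Proof of Theorem~\ref{thm:main} and Eq.~\ref{eq:excess}]
\emph{Sufficiency.} Eqs.~\ref{eq:standard}, \ref{eq:form} and~\ref{eq:e} give, for all $r\in J$,
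\[
\ell(0,x,f)+\sum_{y=1}^Kr_y\ell(y,x,f)=d_\phi(r,\beta_f(x))+e(x,f,r)-\phi(r)-\psi_x(r)+\sum_{y=1}^K\Lambda_y(f)(r_y-1).
\]
Subtract the same identity for $h$, put $r=\beta(x)$ and integrate with respect to $Q$. Since $\E_Q[\beta]=\one$, this gives Eq.~\ref{eq:excess}. In a test problem, each point of $\supp Q$ is active for $f^*$, so $\rho_{f^*}=0$ there. As $e\ge0$, Eq.~\ref{eq:bound} follows.

\emph{Necessity.} By Eq.~\ref{eq:standard}, $\ell$ satisfies Eq.~\ref{eq:bound} exactly when $\ell(y,x,f)-\ell_\phi(y,\beta_f(x))$ is consistent. So we may assume that $\ell_\phi=0$ and that $\ell$ is consistent. Take $\psi_x$ from Lemma~\ref{lem:key}. Fix $f\in\F$ and define the convex functions
\[
\chi_x(t):=\psi_x(\one+t)-c_f(x)-\ip{a_f(x)}{t},\qquad t\in T.
\]
We claim that, for any finitely many $x_i\in\X$, $t_i\in T$ and $q_i\ge0$,
\begin{equation}\label{eq:positive}
\sum_iq_it_i=0\quad\Longrightarrow\quad\sum_iq_i\chi_{x_i}(t_i)\ge0.
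\end{equation}
By Lemma~\ref{lem:cara}, it suffices to treat at most $K+1$ terms. Merging terms with the same $x_i$, by adding their weights and averaging their $t_i$, does not increase the sum. After merging, the terms describe a balanced configuration $\mu$ with free support. By Lemma~\ref{lem:key}, the sum is then $G(\mu)-S_f(\mu)\ge0$.

For $v\in\R^K$, let $H(v)$ be the infimum of $\sum_iq_i\chi_{x_i}(t_i)$ over all such finite families with $\sum_iq_it_i=v$. Such families exist because $0$ is interior to $T$. Appending a fixed family for $-v$ and using Eq.~\ref{eq:positive} shows that $H(v)>-\infty$. So $H$ is a finite sublinear function, and by the Hahn--Banach theorem it dominates a linear function $\ip{\lambda}{\cdot}$. In particular,
\begin{equation}\label{eq:support}
\chi_x(t)\ge\ip{\lambda}{t}\qquad\text{for all }x\in\X,\ t\in T.
\end{equation}
Let $(Q,f)$ be a test problem with configuration $\mu$, and put $t_x:=\beta_f(x)-\one$. Then
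\[
\E_Q[\chi_x(t_x)-\ip{\lambda}{t_x}]=G(\mu)-S_f(\mu)=0.
\]
Hence Eq.~\ref{eq:support} is an equality at $t=\beta_f(x)-\one$ for every $x$ that is active for $f$.

Set $\Lambda_y(f):=\lambda_y$ for $y\ge1$, $\Lambda_0(f):=-\ip{\lambda}{\one}$ and $\xi(x,f):=a_f(x)+\lambda$. Then Eq.~\ref{eq:form} holds for $y\ge1$, and Eq.~\ref{eq:support} reads
\[
\ell(0,x,f)-\Lambda_0(f)\ge\ip{\xi(x,f)}{r}-\psi_x(r)\qquad\text{for all }r\in J.
\]
Therefore $p(x,f):=\ell(0,x,f)-\Lambda_0(f)-\psi_x^*(\xi(x,f))$ is finite and nonnegative. At an active point we have equality for $r=\beta_f(x)$, which is Eq.~\ref{eq:tangent}.

\emph{Equality.} Losses of the stated form give equality by Eq.~\ref{eq:standard}. Conversely, after subtracting the standard loss, equality means that $S_f=S_h$ on $\M$ for all $f,h\in\F$. Fix $h$. Single atoms of moment zero give $c_f=c_h$. Pairs of atoms with moments $\pm v$, for all $v\in\R^K$, show that $a_f(x)-a_h(x)$ does not depend on $x$. Hence the differences $\Lambda_y(f):=\ell(y,x,f)-\ell(y,x,h)$ do not depend on $x$ and sum to zero. Put $\gamma_y(x):=\ell(y,x,h)$.
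\end{proof}

\subsection{Smooth Densities and Small Errors}\label{sub:cor}

\begin{proof}[Proof of Corollary~\ref{cor:smooth}]
A differentiable convex function is continuously differentiable, so the standard loss has the same continuity properties as $\ell$. After subtracting it, we must show that $\ell$ is consistent. By Lemma~\ref{lem:cara}, it suffices to consider test problems with $Q=\sum_{i=0}^Kq_i\delta_{x_i}$, where the $x_i$ are distinct and $q_i\ge0$. Put $t_i:=\beta_{f^*}(x_i)-\one$.

Suppose first that all $q_i$ are positive and the $t_i$ are affinely independent. Choose probability measures $Q_i^n$ with smooth positive densities that converge weakly to $\delta_{x_i}$. The points $\E_{Q_i^n}[\beta_{f^*}]-\one$ converge to $t_i$. So the barycentric coordinates $q_i^n$ of $0$ with respect to these points exist for large $n$ and converge to $q_i$. The hypothesis applies to $\sum_iq_i^nQ_i^n$. Continuity in $x$ gives $\Risk(f)\ge\Risk(f^*)$ in the limit.

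In general, choose positive probability vectors $q^n\to q$ and affinely independent points $t_i^n\to t_i$. Subtracting $\sum_iq_i^nt_i^n$, which tends to zero, from each point, we may assume that this sum vanishes. Take $v_i\in V$ with $v_i(x_i)=1$ and $v_i(x_j)=0$ for $j\ne i$. For large $n$ put
\[
f_n^*:=f^*+\sum_{i=0}^K\big(g^{-1}(\one+t_i^n)-f^*(x_i)\big)v_i.
\]
The first case applies to $(\sum_iq_i^n\delta_{x_i},f_n^*)$, and $f_n^*\to f^*$ within a finite-dimensional subspace. Passing to the limit proves consistency, and Theorem~\ref{thm:main} applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:small}]
Write $d_x(r,s):=\psi_x(r)-\psi_x(s)-\psi_x'(s;r-s)\ge0$. By Eq.~\ref{eq:excess} for the generator $0$, the excess risk in a test problem is $\E_Q[e(x,f,\beta(x))]/(K+1)$.

Assume (ii). For regular $f$ we have $e(x,f,r)\ge d_x(r,\beta_f(x))$, because every $\xi\in\partial\psi_x(s)$ satisfies $\ip{\xi}{r-s}\le\psi_x'(s;r-s)$. Since $\E_Q[1+\|\beta\|_1]=K+1$, integration gives
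\[
B_\phi(\beta,\beta_f)\le(K+1)\big(\epsilon+M(\Risk(f)-\Risk(f^*))\big).
\]
This implies (i).

Assume (i). Fix $b\in(0,\frac12)$ with $[-2b,2b]^K\subseteq T$. Given $\epsilon$, let $\eta$ be the number that (i) provides for $b\epsilon$, and put $M:=b\epsilon/((K+1)\eta)$. We need only consider $x,r,s$ with $d_\phi(r,s)>\epsilon(1+\|r\|_1)$. For small $\tau>0$, this inequality also holds with $s':=s+\tau(r-s)$ in place of $s$. Put
\[
q:=\frac{b\epsilon}{d_\phi(r,s')},\qquad r':=\one-\frac{q}{1-q}(r-\one).
\]
Then $q(1+\|r\|_1)<b$, so $r'\in J$.

Take a free set of $K+2$ points containing $x$, and let $x'$ be another of its points. Let $Q:=q\delta_x+(1-q)\delta_{x'}$. Choose $f^*$ with ratio values $r,r'$ and $f$ with ratio values $s',r'$ at $x,x'$. Since $s'\ne r$, one of $s',r'$ differs from $\one$. We can therefore choose the values of $\beta_f$ at the other $K$ points so that $\one$ is interior to the convex hull of $\beta_f(\X)$. Then $f$ is regular and $B_\phi(\beta,\beta_f)=b\epsilon$. By (i), $q\,e(x,f,r)\ge(K+1)\eta$, that is,
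\[
d_\phi(r,s')\le M\,e(x,f,r).
\]
For $\xi:=\xi(x,f)\in\partial\psi_x(s')$, convexity gives
\[
\tau\ip{\xi}{r-s}\ge\psi_x(s')-\psi_x(s)\ge\tau\psi_x'(s;r-s).
\]
Hence $e(x,f,r)=\psi_x(r)-\psi_x(s')-(1-\tau)\ip{\xi}{r-s}\le d_x(r,s)$. Letting $\tau\to0$ gives $d_\phi(r,s)\le Md_x(r,s)$.
\end{proof}

\subsection{Sharpness of the Assumption}\label{sub:sharp}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
A loss that satisfies Eqs.~\ref{eq:form} and~\ref{eq:tangent} for the generator $0$ also satisfies Eq.~\ref{eq:separable}, by the first display of Subsection~\ref{sub:main}. So it suffices to find a consistent loss for which Eq.~\ref{eq:separable} fails for all choices of $\psi_x$. Adding the standard loss then gives the claim for every $\phi$.

\emph{The case $K=1$.} The quadratic class of Section~\ref{sec:sharp} is $3$-rich in both senses. Consider the loss in Eq.~\ref{eq:ks} and a test problem $(Q,f^*)$. Put $W(s):=(P_1-Q)(\{x:x>s\})$, so that $\Risk(f)=-\frac12W(\tau_f)$. The step function $W$ vanishes for $s<0$ and for $s\ge1$. It can jump up only where $f^*<0$, and down only where $f^*>0$.

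If $\tau_{f^*}=1$, no negative value of $f^*$ on $[0,1]$ precedes a positive one. Then $W$ is first nonincreasing and then nondecreasing, so $W\le0=W(1)$. If $\tau_{f^*}<1$, the signs of $f^*$ on $[0,1]$ follow one of the patterns $(-,+)$, $(+,-,+)$ and $(-,+,-)$. In each case $\max W=\max\{0,W(\tau_{f^*})\}$. Moreover, $W$ is nondecreasing on the whole left side of $\tau_{f^*}$ or nonincreasing on the whole right side, so $W(\tau_{f^*})\ge0$. Thus $\tau_{f^*}$ always maximizes $W$, and the loss is consistent.

Let $Q$ be uniform on $\{x,x'\}$, with $\beta(x)=\frac32$ and $\beta(x')=\frac12$. The value of $G$ is $\frac14$ if $x>x'$ and $0$ if $x<x'$. Eq.~\ref{eq:separable} would write it as $\frac12\psi_x(\frac32)+\frac12\psi_{x'}(\frac12)$. For $x_1<x_2<x_3$, its sum over the pairs $(x_1,x_2),(x_2,x_3),(x_3,x_1)$ would then equal its sum over the reversed pairs. But these sums are $\frac14$ and $\frac12$.

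\emph{The case $K\ge2$.} Let $\X=\{0,\dots,K\}$, $V=\R^\X$, and let $g$ be the coordinatewise exponential. This class is $(K+1)$-rich in both senses. Let $\Omega$ be the convex set of balanced configurations with $\sum_xq_x=1$. Let $\Omega^\circ$ be the subset on which all $q_x$ are positive and the points $t_x:=m_x/q_x$ are affinely independent. It is nonempty and relatively open.

For the standard loss of $\phi_0(r):=\|r-\one\|_2^2$, the function $G$ is $G_0(\mu)=\sum_{x\in\supp\mu}\|m_x\|_2^2/q_x$. At a point of $\Omega^\circ$, its second derivative in a direction $(\dot q,\dot m)$ tangent to $\Omega$ is
\[
2\sum_x\|\dot m_x-\dot q_xt_x\|_2^2/q_x.
\]
If this vanishes, then $\sum_x\dot q_xt_x=\sum_x\dot m_x=0$ and $\sum_x\dot q_x=0$. Affine independence gives $\dot q=0$, and then $\dot m=0$. So the Hessian of $G_0$ is positive definite on $\Omega^\circ$.

Fix $\mu^{11}\in\Omega^\circ$. For $i,j\in\{1,2\}$, let $\mu^{ij}$ arise from it by multiplying $q_0$ by $i$ and $q_1$ by $j$, keeping all $m_x$ fixed. These are balanced configurations, and none of the other three is a multiple of $\mu^{11}$. Choose a smooth $E\ge0$ on $\Omega$, compactly supported in $\Omega^\circ$, that is positive at $\mu^{11}$ and vanishes at the normalizations of the other three. After multiplying $E$ by a small positive number, $G_0+E$ is convex on $\Omega$.

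We define a loss by specifying $S_f$. If $f$ fits some $\mu\in\Omega^\circ$, then by affine independence it fits no other element of $\Omega$. In this case let $S_f$ be the tangent function of $G_0+E$ at $\mu$. It is affine on $\Omega$, so it can be written in the form of Subsection~\ref{sub:config}. For every other $f$, use the standard loss of $\phi_0$, so that $S_f\le G_0\le G_0+E$. Such an $f$ fits only elements of $\Omega\setminus\Omega^\circ$, where $E=0$.

In both cases $S_f\le G_0+E$ on $\Omega$, with equality wherever $f$ fits. So the loss is consistent and $G=G_0+E$, with $E$ extended by positive homogeneity. Eq.~\ref{eq:separable} would imply
\[
G(\mu^{11})+G(\mu^{22})-G(\mu^{12})-G(\mu^{21})=0.
\]
But $G_0$ contributes zero to the left-hand side, and $E$ contributes $E(\mu^{11})>0$.
\end{proof}

\end{document}
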